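# Expressive Completeness of Existential Rule Languages over Arbitrary Finite Data and Query Schemas

Claude

*Autonomous unpublished manuscript*

## Abstract

Disjunctive embedded dependencies (DEDs) are known to define exactly the recursively enumerable ontologies in Ontology-based Query Answering, provided that the data schema and the query schema are disjoint. In this paper, we remove that restriction. For arbitrary finite schemas, and for conjunctive queries as well as their unions, an ontology is defined by a finite set of DEDs iff it is recursively enumerable and closed under *cuts*, which feed answers back into the data. The defining set needs only one auxiliary relation symbol, which is binary, and only one dependency that is not tuple-generating. Neither bound can be lowered in general. Cuts of depth two suffice if the query schema is contained in the data schema or if unions are allowed, whereas for conjunctive queries in general no finite depth suffices. We also characterize the ontologies defined by embedded dependencies under the unique name assumption.

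## 1 Introduction

In Ontology-based Query Answering (OQA), a query $q$ is answered from a database $D$ together with a theory $\Sigma$, by deciding whether $D\cup\Sigma\models q$. Databases are written over a *data schema* and queries over a *query schema*, while $\Sigma$ may also use auxiliary symbols. What a user can observe of $\Sigma$ is the set of pairs $(D,q)$ for which the entailment holds. The expressiveness of a language is measured by the sets of pairs it defines [Arenas *et al.*, 2014].

Zhang *et al.* [2016] defined ontologies as sets of such pairs with certain closure properties. Their main theorem states that, for conjunctive queries, finite sets of disjunctive embedded dependencies (DEDs) define exactly the recursively enumerable ontologies. The theorem was later extended to unions of conjunctive queries [Zhang *et al.*, 2020a]. Zhang and Jiang [2022] then characterized tuple-generating dependencies (TGDs) and disjunctive TGDs (DTGDs) in the same framework.

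All these characterizations assume that the two schemas are disjoint. This excludes the familiar situation in which the stored relations can also be queried, and without the assumption the characterizations are false (Example 1). The reason is that an inferred fact may itself be a data fact, possibly about unnamed objects, and the ontology then applies to it again. So which ontologies are definable when the schemas overlap? Two further questions arise even for disjoint schemas. How much of the DED language is needed for completeness? And what is the exact power of embedded dependencies (EDs), which allow equalities but no disjunctions?

We answer these questions for finite schemas, both for conjunctive queries and for their unions. Firstly, we show that an ontology is definable by a logical theory iff it is closed under cuts. This is automatic for disjoint schemas and reduces to cuts of depth two in several important cases, but to no finite depth in general (Section 3). Secondly, we prove that finite sets of DEDs define exactly the recursively enumerable ontologies closed under cuts (Sections 4 and 5). Moreover, TGDs together with one fixed disjunctive dependency and one auxiliary binary symbol are enough. The theorem of Zhang *et al.* [2016] is thus both extended to all finite schemas and strengthened in its original setting. Thirdly, we characterize EDs by a property of direct products, and extend the characterizations of TGDs and DTGDs to overlapping schemas (Section 4). We know of no earlier characterization of the ontologies defined by EDs.

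## 2 Preliminaries

**Databases and instances.** Let $\Delta$ be a countably infinite set of constants. A *renaming* is a permutation of $\Delta$. A *schema* is a finite set of relation symbols, possibly nullary. An *instance* is a set of facts, and a *database* is a finite, possibly empty, instance. We write $adom(I)$ for the set of constants in $I$, and $I|_{\mathcal S}$ for the set of facts of $I$ over the schema $\mathcal S$.

A *homomorphism* $h:I\to J$ is a map from $adom(I)$ to $adom(J)$ with $h(I)\subseteq J$. It need not fix any constant. The *direct product* $I\times J$ contains $R(\langle a_1,b_1\rangle,\dots,\langle a_k,b_k\rangle)$ iff $R(\vec a)\in I$ and $R(\vec b)\in J$. Pairs are identified with constants by a fixed bijection, and $\pi_1$ is the first projection.

**Queries and existential rules.** All queries are boolean and may contain constants. A *conjunctive query (CQ)* is the existential closure of a nonempty conjunction of relation atoms. A *UCQ* is a nonempty disjunction of CQs. Conjunctions of queries are tacitly brought back into these forms. By $h(q)$ we denote the result of applying $h$ to the constants of $q$.

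A *DED* is a constant-free sentence
$$\forall\vec x\,\big(\phi(\vec x)\to\exists\vec z_1.\psi_1(\vec x,\vec z_1)\vee\dots\vee\exists\vec z_k.\psi_k(\vec x,\vec z_k)\big)$$
with $k\ge1$. The *body* $\phi$ is a possibly empty conjunction of relation atoms containing all of $\vec x$. In the *head*, each $\psi_i$ is a conjunction of relation atoms and equalities, and without loss of generality each variable of $\vec z_i$ occurs in a relation atom of $\psi_i$. A DED is an *ED* if $k=1$, a *DTGD* if it has no equality, and a *TGD* if both hold. Universal quantifiers are omitted.

Models are instances, finite or infinite, so distinct constants are never equal (the unique name assumption). We abbreviate "recursively enumerable" by r.e.

**A lemma on logic programs.** We need one result from computability theory. Andréka and Németi state it for partial computable functions, and the form below follows by taking a constant function with domain $X$.

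**Lemma 1** ([Andréka and Németi, 1978]). *Let $F$ be a finite set of function symbols including a nullary one, and $X$ be an r.e. relation on ground $F$-terms. Then there is a finite set of definite Horn clauses, with function symbols from $F$, whose least Herbrand model interprets a designated relation symbol as $X$.*

## 3 Ontologies over arbitrary schemas

Fix a data schema $\mathcal D$, a nonempty query schema $\mathcal Q$ and a query language $\mathcal L\in\{\mathrm{CQ},\mathrm{UCQ}\}$. Let $\mathcal R=\mathcal D\cup\mathcal Q$, and call all other symbols *auxiliary*. From now on, databases are over $\mathcal D$, and queries are members of $\mathcal L$ over $\mathcal Q$. A pair $(D,q)$ is *admissible* if all constants of $q$ occur in $D$.

### 3.1 Ontologies and their models

**Definition 1.** A *quasi-ontology* is a set $O$ of admissible pairs. It is an *ontology* if the following hold:

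1. If $(D,p),(D,q)\in O$, then $(D,p\wedge q)\in O$.
2. If $(D,q)\in O$, $q\models p$ and $(D,p)$ is admissible, then $(D,p)\in O$.
3. If $(D,q)\in O$ and $h:D\to D'$ is an injective homomorphism, then $(D',h(q))\in O$.

*Remark* 1. This is the definition of Zhang *et al.* [2016], with the closure under renamings that is made explicit by Zhang and Jiang [2022]. We have merged the latter into Condition 3.

**Definition 2.** An *abstract theory* is a class $\Phi$ of instances, over a schema containing $\mathcal R$, that is closed under renamings. It *defines* the set $Sem(\Phi)$ of admissible pairs $(D,q)$ such that every member of $\Phi$ containing $D$ satisfies $q$. A set of constant-free sentences is identified with the class of its models.

We call an instance $M$ a *model of* an ontology $O$ if $M\models q$ whenever $(D,q)\in O$ and $D\subseteq M$. If $\Phi$ defines $O$, then every member of $\Phi$ is a model of $O$.

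Let $\langle D\Rightarrow\eta\rangle$ be the sentence obtained from $\bigwedge D\to\eta$ by turning all constants into universally quantified variables. Let $\langle D,{\neq}\Rightarrow\eta\rangle$ be the same sentence with these variables required, in the body, to be pairwise distinct. Following the proof of Proposition 4 in [Zhang *et al.*, 2016], put
$$\Gamma_O=\{\langle D,{\neq}\Rightarrow q\rangle:(D,q)\in O\}.$$
By Condition 3, the models of $\Gamma_O$ are exactly the models of $O$.

**Example 1.** Let $\mathcal D=\mathcal Q=\{\mathsf S\}$ with $\mathsf S$ binary. Let $D^+$ extend $D$ by all $\mathsf S(a,c)$ such that $\mathsf S(a,b),\mathsf S(b,c)\in D$ for some $b$. The admissible pairs $(D,q)$ with $D^+\models q$ form a decidable ontology $O$. For $D=\{\mathsf S(a,b),\mathsf S(b,c),\mathsf S(c,d)\}$, every model of $O$ containing $D$ contains $\mathsf S(a,c)$, and therefore $\mathsf S(a,d)$. As $(D,\mathsf S(a,d))\notin O$, no theory defines $O$. □

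### 3.2 Closure under cuts

The missing property must allow answers to be used as data. Existential answers need some care.

**Example 2.** Let $\mathcal D=\mathcal Q=\{\mathsf A,\mathsf B,\mathsf S\}$, and let $O$ be defined by
$$\mathsf A(x)\to\exists y.\mathsf S(x,y),\qquad \mathsf S(x,y)\to x=y\vee\mathsf B(x).$$
The database $\{\mathsf A(a)\}$ entails $\exists y.\mathsf S(a,y)$, and $\{\mathsf A(a),\mathsf S(a,b)\}$ entails $\mathsf B(a)$. Yet $\{\mathsf A(a)\}$ does not entail $\mathsf B(a)$, since the witness may be $a$ itself. □

So all choices of witnesses have to be considered. A *realization* of a query $q$ is a set of facts obtained from a disjunct of $q$ by substituting arbitrary constants for its variables.

**Definition 3.** Let $O$ be an ontology, $I$ be a finite instance over $\mathcal R$, and $p$ be a query whose constants occur in $I$. We write

- $I\vdash_0p$ if $I\models p$;
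- $I\vdash_{k+1}p$ if $I\vdash_kp$, or there is a query $q$ with $(I|_{\mathcal D},q)\in O$ such that $I\cup J\vdash_kp$ for all realizations $J$ of $q$.

We say that $O$ is *closed under $k$-cuts* if it contains every admissible pair $(D,p)$ with $D\vdash_kp$, and *closed under cuts* if this holds for all $k$.

The relations $\vdash_k$ are invariant under renamings. Up to renamings that fix $adom(I)$, each step therefore involves only finitely many realizations.

**Lemma 2.** *$I\vdash_kp$ holds for some $k$ iff every model of $O$ containing $I$ satisfies $p$.*

*Proof.* The direction "only-if" is by induction on $k$. Indeed, if $(I|_{\mathcal D},q)\in O$, then every model of $O$ containing $I$ contains a realization of $q$.

For the converse, call a finite instance $I'\supseteq I$ *open* if $I'\vdash_kp$ holds for no $k$. If $I'$ is open and $(I'|_{\mathcal D},q)\in O$, then $I'\cup J$ is open for some realization $J$ of $q$. Otherwise, by the finiteness just noted, one $k$ would give $I'\cup J\vdash_kp$ for all $J$, and so $I'\vdash_{k+1}p$.

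Suppose $I$ is open. Starting from $I$, run through the pairs in $O$ so that each is visited infinitely often. When $(D,q)$ is visited and the current instance $I'$ contains $D$, Condition 3 gives $(I'|_{\mathcal D},q)\in O$. We then add a realization of $q$ that keeps the instance open. The union of all stages is a model of $O$. It does not satisfy $p$, because no stage does. □

**Proposition 3.** *A quasi-ontology $O$ is defined by some abstract theory iff it is an ontology closed under cuts. In that case it is defined by $\Gamma_O$.*

*Proof.* Let $O=Sem(\Phi)$. Conditions 1 and 2 are immediate. For Condition 3, extend $h$ to a renaming $\tau$. If $M\in\Phi$ contains $D'$, then $\tau^{-1}(M)\in\Phi$ contains $D$ and satisfies $q$, so $M\models h(q)$. As all members of $\Phi$ are models of $O$, Lemma 2 gives closure under cuts.

Conversely, every ontology satisfies $O\subseteq Sem(\Gamma_O)$. By Lemma 2, closure under cuts is the reverse inclusion. □

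### 3.3 Three further properties

The next properties will describe the sublanguages of DEDs. The first two are from [Zhang and Jiang, 2022].

**Definition 4.** An ontology $O$

1. is *closed under homomorphisms* if Condition 3 holds for all homomorphisms;
2. is *constructive* if $(D,q)\in O$ implies $(D,q')\in O$ for some disjunct $q'$ of $q$;
3. has the *projection property* if, whenever $(D_1\times D_2,q)\in O$, either $(D_1,\pi_1(q))\in O$ or every admissible pair $(D_2,p)$ is in $O$.

For $\mathcal L=\mathrm{CQ}$, every ontology is constructive. Closure under homomorphisms implies the projection property.

Call a pair $(D,q)$ *robust* if $(D',h(q))\in O$ for every homomorphism $h:D\to D'$. Call a database $D$ *absurd* if $O$ contains every admissible pair $(D',p)$ with $D\subseteq D'$.

**Lemma 4.** *Let $O$ have the projection property, and let $(D,q)\in O$. Suppose any two distinct constants of $D$ have distinct images under some homomorphism from $D$ to a non-absurd database. Then $(D,q)$ is robust.*

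*Proof.* We first note that a non-absurd factor can be removed. Suppose $(D_1\times D_2,r)\in O$ and $D_2$ is not absurd. Choose an admissible pair $(D_2',p)\notin O$ with $D_2\subseteq D_2'$. Then $(D_1\times D_2',r)\in O$, and the projection property gives $(D_1,\pi_1(r))\in O$.

Now let $h:D\to D'$ be a homomorphism. Take homomorphisms $h_i:D\to D_i$, $1\le i\le m$, into non-absurd databases that together separate the constants of $D$. The map $g=\langle h,h_1,\dots,h_m\rangle$ is an injective homomorphism from $D$ to $D'\times D_1\times\dots\times D_m$, bracketed to the left. So this product, paired with $g(q)$, is in $O$. Removing $D_m,\dots,D_1$ in turn gives $(D',h(q))\in O$. □

### 3.4 The depth of cuts

Closure under cuts is an infinite family of conditions. In many cases the family collapses.

**Proposition 5.** *An ontology $O$ is closed under cuts in each of the following cases:*

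1. *$\mathcal D$ and $\mathcal Q$ are disjoint;*
2. *$O$ is closed under 2-cuts and $\mathcal Q\subseteq\mathcal D$;*
3. *$O$ is closed under 2-cuts and $\mathcal L=\mathrm{UCQ}$;*
4. *$O$ is closed under 2-cuts and has the projection property.*

For CQs, however, a single unary query symbol outside the data schema can prevent any collapse.

**Proposition 6.** *Let $\mathcal L=\mathrm{CQ}$, $\mathcal D=\{\mathsf B,\mathsf C,\mathsf T\}$ and $\mathcal Q=\mathcal D\cup\{\mathsf P\}$, where $\mathsf T$ is ternary and the other symbols are unary. For every $k$, there is a decidable ontology that is closed under $k$-cuts but is defined by no abstract theory.*

The proofs are in Appendices A.1 and A.2.

## 4 Recursively enumerable ontologies

### 4.1 Expressive completeness

We can now state the main theorem.

**Theorem 7.** *Let $\mathcal D,\mathcal Q$ be finite schemas, not necessarily disjoint, let $\mathcal L\in\{\mathrm{CQ},\mathrm{UCQ}\}$, and let $O$ be a quasi-ontology. The following are equivalent:*

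1. *$O$ is defined by a finite set of DEDs.*
2. *$O$ is r.e. and is defined by some abstract theory.*
3. *$O$ is an r.e. ontology closed under cuts.*
4. *$O$ is defined by a finite set of DEDs with a single auxiliary symbol, which is binary, consisting of TGDs and one dependency of the form*
$$\phi(x,y,\vec z)\to x=y\vee\exists\vec u.\psi(x,y,\vec u)$$
*with $\psi$ equality-free.*

*In Statement 4, all dependencies except one TGD can be chosen to depend only on the schemas.*

The proof occupies Section 5. We first spell out two special cases. The first strengthens the known completeness theorems for DEDs, and the second covers the case $\mathcal D=\mathcal Q$.

**Corollary 8.** *Let $O$ be an r.e. ontology. If $\mathcal D\cap\mathcal Q=\emptyset$, then $O$ has a definition as in Statement 4. If $\mathcal Q\subseteq\mathcal D$, then $O$ is defined by a finite set of DEDs iff the following hold for all admissible pairs $(D,p)$:*

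- *(R) If $D\models p$, then $(D,p)\in O$.*
- *(C) If $(D,q)\in O$, and $(D\cup J,p)\in O$ for all realizations $J$ of $q$, then $(D,p)\in O$.*

*Proof.* The first claim follows from Theorem 7 and Proposition 5. For the second, (R) is closure under 0-cuts, and (C) follows from closure under 2-cuts because $(D\cup J,p)\in O$ gives $D\cup J\vdash_1p$. Conversely, every finite instance over $\mathcal R$ is now a database. By induction on $k$, (R) and (C) show that $I\vdash_kp$ implies $(I,p)\in O$. □

Statement 4 cannot be simplified in its use of disjunction, equality or auxiliary arity. It has one disjunction and one equality, and neither feature can be dropped [Zhang *et al.*, 2016]; see also Example 3 below. The binary symbol is needed too, as we prove in Appendix A.3.

**Proposition 9.** *Some decidable ontology over disjoint schemas is not defined by any finite set of DEDs whose auxiliary symbols all have arity at most one.*

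### 4.2 Languages without disjunction or equality

The next theorem says exactly what remains when these features are removed.

**Theorem 10.** *Let $\mathcal D,\mathcal Q$ be finite schemas, $\mathcal L\in\{\mathrm{CQ},\mathrm{UCQ}\}$, and $O$ be a quasi-ontology.*

1. *$O$ is defined by a finite set of EDs iff it is a constructive r.e. ontology that is closed under 2-cuts and has the projection property.*
2. *$O$ is defined by a finite set of DTGDs iff it is an r.e. ontology closed under 2-cuts and homomorphisms.*
3. *$O$ is defined by a finite set of TGDs iff it is a constructive r.e. ontology closed under 2-cuts and homomorphisms.*

*In each case one auxiliary binary symbol suffices, and all dependencies but at most one can be TGDs.*

The proof is in Appendix A.4. In the original setting of CQs over disjoint schemas, the first statement becomes very simple: an r.e. ontology is defined by finitely many EDs iff it has the projection property.

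**Example 3.** Let $\mathcal L=\mathrm{CQ}$, $\mathcal D=\{\mathsf A\}$ and $\mathcal Q=\{\mathsf G,\mathsf H\}$, with $\mathsf G,\mathsf H$ nullary. Let $O$ be defined by $\mathsf A(x),\mathsf A(y)\to x=y\vee\mathsf G$. Take $D_1=\{\mathsf A(a)\}$ and $D_2=\{\mathsf A(a),\mathsf A(b)\}$. Then $(D_1\times D_2,\mathsf G)\in O$, but $(D_1,\mathsf G)\notin O$ and $(D_2,\mathsf H)\notin O$. So neither EDs nor DTGDs define $O$.

For each fixed query, the databases not entailing it are nevertheless closed under direct products. Hence the necessary condition for EDs in [Zhang *et al.*, 2016, Proposition 17] is not sufficient. □

## 5 Proof of the main theorem

Statement 4 trivially implies Statement 1. Statement 1 implies Statement 2, because $(D,q)\in Sem(\Sigma)$ iff $q$ is a first-order consequence of $D$, $\Sigma$ and the inequalities between distinct constants of $D$. Statement 2 implies Statement 3 by Proposition 3. It remains to derive Statement 4 from Statement 3.

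### 5.1 General idea of the proof

The proof of Zhang *et al.* [2016] orders the database, runs a Turing machine on it, and builds an instance satisfying exactly the entailed CQs. With overlapping schemas, there may be no model of that kind. In Example 2, every model containing $\mathsf A(a)$ satisfies $\mathsf S(a,a)$ or $\mathsf B(a)$, although neither is entailed.

We therefore do not run a machine on the database at all. A logic program enumerates codes of the rules in $\Gamma_O$, and a fixed set of dependencies interprets these codes on the whole model, including its unnamed elements. This adapts the truth-definition method of Kleene [1952] and Craig and Vaught [1958] to existential rules.

We work with slightly more general rules, in order to obtain Theorem 10 as well. A *basic rule* is a constant-free sentence $\forall\vec x(\phi\wedge\iota\to\eta)$ over $\mathcal R$. Here $\phi$ is a conjunction of relation atoms containing all of $\vec x$, $\iota$ is a conjunction of inequalities, and $\eta$ is either an equality or a disjunction of CQs with free variables among $\vec x$. Fix a standard enumeration $\Gamma_0,\Gamma_1,\dots$ of the r.e. sets of basic rules.

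### 5.2 Encoding rules by terms

*Scripts* are the ground terms generated by
$$t::=\mathsf{top}\mid\mathsf{all}(t)\mid\mathsf{ex}(t)\mid\mathsf{if}_R(\vec\imath,t)\mid\mathsf{put}_R(\vec\imath,t)\mid\mathsf{ne}(i,j,t)\mid\mathsf{eq}(i,j)\mid\mathsf{or}(t,t).$$
Here $R\in\mathcal R$, the tuple $\vec\imath$ has the arity of $R$, and all indices are numerals $0,\mathsf s(0),\dots$ Let $F$ be the finite set of function symbols used.

Indices refer to variables in the manner of de Bruijn [1972]. A script *fits* a sequence $\alpha=(\alpha_0,\dots,\alpha_{m-1})$ if every index lying below exactly $d$ occurrences of $\mathsf{all}$ or $\mathsf{ex}$ is less than $m+d$. Let $I$ be an instance over $\mathcal R$, let $V\supseteq adom(I)$, and let $\alpha$ be a sequence over $V$. Truth at $\alpha$ is defined for fitting scripts as follows, where $a\alpha$ is $\alpha$ with $a$ put in front.

| Script | True at $\alpha$ iff |
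|---|---|
| $\mathsf{top}$ | always |
| $\mathsf{all}(t)$ | $t$ is true at $a\alpha$ for all $a\in V$ |
| $\mathsf{ex}(t)$ | $t$ is true at $a\alpha$ for some $a\in V$ |
| $\mathsf{if}_R(\vec\imath,t)$ | $R(\alpha_{\vec\imath})\notin I$, or $t$ is true at $\alpha$ |
| $\mathsf{put}_R(\vec\imath,t)$ | $R(\alpha_{\vec\imath})\in I$, and $t$ is true at $\alpha$ |
| $\mathsf{ne}(i,j,t)$ | $\alpha_i=\alpha_j$, or $t$ is true at $\alpha$ |
| $\mathsf{eq}(i,j)$ | $\alpha_i=\alpha_j$ |
| $\mathsf{or}(t,u)$ | $t$ or $u$ is true at $\alpha$ |

Reading a basic rule $\sigma$ from left to right gives a script $t_\sigma$ that fits the empty sequence. Body atoms become $\mathsf{if}$, inequalities become $\mathsf{ne}$, and relation atoms in the head become $\mathsf{put}$. Every variable of $\sigma$ is restricted by a relation atom, so the choice of $V$ is immaterial: $t_\sigma$ is true at the empty sequence iff $I\models\sigma$.

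**Example 4.** The rule $\mathsf S(x,y),x\neq y\to\exists z.\mathsf S(y,z)$ has the script
$$\mathsf{all}(\mathsf{all}(\mathsf{if}_{\mathsf S}(1,0,\mathsf{ne}(1,0,\mathsf{ex}(\mathsf{put}_{\mathsf S}(1,0,\mathsf{top})))))).\qquad\square$$

To represent terms in a relational schema, we use for every $m$-ary $f\in F$ the TGD
$$\mathsf{Code}(x_1),\dots,\mathsf{Code}(x_m)\to\exists y.\,\mathsf{Fun}_f(\vec x,y)\wedge\mathsf{Code}(y).\tag{1}$$
A rule written with function symbols abbreviates a DED. Working from the inside out, replace each term $f(\vec x)$ by a new universal variable $y$, and add $\mathsf{Fun}_f(\vec x,y)$ to the body.

By Lemma 1, there is a finite program $\Pi$ over fresh relation symbols whose least Herbrand model interprets $\mathsf{Acc}$ as $\{(n,t_\sigma):\sigma\in\Gamma_n\}$. We regard its clauses as TGDs, after adding $\mathsf{Code}(x)$ to the body for each variable $x$.

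### 5.3 Interpreting the encoded rules

Fix $n$. In the rules below, $\mathsf{Cons}(a,e,e')$ says that the sequence $e'$ is $e$ with $a$ in front, $\mathsf{At}(i,e,a)$ that entry $i$ of $e$ is $a$, and $\mathsf{Hold}(t,e)$ that $t$ is true at $e$. All italic letters in argument positions, except the numeral $n$, are variables. We write $\mathsf{At}(\vec\imath,e,\vec a)$ for the conjunction of the atoms $\mathsf{At}(i_l,e,a_l)$.

Let $\Sigma_n$ consist of (1), the clauses of $\Pi$, and the following TGDs, for all $R\in\mathcal R$ and all argument positions $l$ of $R$:

$$R(\vec x)\to\mathsf{Dom}(x_l)\tag{2}$$
$$\mathsf{Cons}(a,e,e')\to\mathsf{At}(0,e',a)\tag{3}$$
$$\mathsf{Cons}(b,e,e'),\mathsf{At}(i,e,a)\to\mathsf{At}(\mathsf s(i),e',a)\tag{4}$$
$$\mathsf{Acc}(n,t)\to\exists e.\,\mathsf{Hold}(t,e)\tag{5}$$
$$\mathsf{Hold}(\mathsf{all}(t),e),\mathsf{Dom}(a)\to\exists e'.\,\mathsf{Cons}(a,e,e')\wedge\mathsf{Hold}(t,e')\tag{6}$$
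$$\mathsf{Hold}(\mathsf{ex}(t),e)\to\exists a\,e'.\,\mathsf{Dom}(a)\wedge\mathsf{Cons}(a,e,e')\wedge\mathsf{Hold}(t,e')\tag{7}$$
$$\mathsf{Hold}(\mathsf{if}_R(\vec\imath,t),e),\mathsf{At}(\vec\imath,e,\vec a),R(\vec a)\to\mathsf{Hold}(t,e)\tag{8}$$
$$\mathsf{Hold}(\mathsf{put}_R(\vec\imath,t),e),\mathsf{At}(\vec\imath,e,\vec a)\to R(\vec a)\wedge\mathsf{Hold}(t,e)\tag{9}$$

Only (5) depends on $n$. Equalities and disjunctions can be interpreted directly. Let $\Sigma_{eq}$ consist of (10), and $\Sigma_{or}$ of (11):

$$\mathsf{Hold}(\mathsf{eq}(i,j),e),\mathsf{At}(i,e,a),\mathsf{At}(j,e,b)\to a=b\tag{10}$$
$$\mathsf{Hold}(\mathsf{or}(t,u),e)\to\mathsf{Hold}(t,e)\vee\mathsf{Hold}(u,e)\tag{11}$$

Finally, let $\Sigma_{test}$ consist of the following dependencies:

$$\mathsf{Test}(x,y)\to x=y\vee\mathsf{Neq}(x,y)\tag{12}$$
$$\mathsf{Dom}(x),\mathsf{Dom}(y)\to\mathsf{Test}(x,y)\tag{13}$$
$$\mathsf{Hold}(\mathsf{ne}(i,j,t),e),\mathsf{At}(i,e,a),\mathsf{At}(j,e,b),\mathsf{Neq}(a,b)\to\mathsf{Hold}(t,e)\tag{14}$$
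$$\mathsf{Hold}(\mathsf{or}(t,u),e)\to\exists x\,y.\,\mathsf{Test}(x,y)\wedge\mathsf{Pick}(t,u,e,x,y)\tag{15}$$
$$\mathsf{Pick}(t,u,e,x,x)\to\mathsf{Hold}(t,e)\tag{16}$$
$$\mathsf{Pick}(t,u,e,x,y),\mathsf{Neq}(x,y)\to\mathsf{Hold}(u,e)\tag{17}$$

Dependency (12) serves two purposes. It detects inequalities, and together with (15)–(17) it implies (11).

**Proposition 11.** *Let $\Sigma$ be the union of $\Sigma_n$ with any selection of the sets $\Sigma_{eq},\Sigma_{or},\Sigma_{test}$ that includes*

- *$\Sigma_{eq}$, if $\Gamma_n$ has an equality in some head;*
- *$\Sigma_{test}$, if $\Gamma_n$ has an inequality;*
- *$\Sigma_{or}$ or $\Sigma_{test}$, if $\Gamma_n$ has a disjunction.*

*Then $Sem(\Sigma)=Sem(\Gamma_n)$.*

*Proof.* We first show that $M\models\Sigma$ implies $M|_{\mathcal R}\models\Gamma_n$. Choose one witness for every application of (1) in $M$. This turns the extension of $\mathsf{Code}$ into an $F$-algebra, so each ground term $t$ has a value $t^M$. Rules written with function symbols hold when their terms are evaluated in this algebra. By induction on derivations from $\Pi$, we get $\mathsf{Acc}(n^M,t_\sigma^M)\in M$ for every $\sigma\in\Gamma_n$.

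Let $V$ be the extension of $\mathsf{Dom}$. By (2), it contains $adom(M|_{\mathcal R})$. Say that $e$ *represents* a sequence $\alpha$ over $V$ if $\mathsf{At}(i^M,e,\alpha_i)\in M$ for all $i<|\alpha|$. Every element represents the empty sequence. By (3) and (4), if $e$ represents $\alpha$, $a\in V$ and $\mathsf{Cons}(a,e,e')\in M$, then $e'$ represents $a\alpha$.

We claim that if $t$ is a subscript of some $t_\sigma$ with $\sigma\in\Gamma_n$, $t$ fits $\alpha$, $e$ represents $\alpha$ and $\mathsf{Hold}(t^M,e)\in M$, then $t$ is true at $\alpha$ with respect to $M|_{\mathcal R}$ and $V$. Here a subscript of a script means a subterm that is itself a script. We argue by induction on $t$. The case $\mathsf{top}$ is trivial.

- For $\mathsf{all}(u)$, rule (6) gives, for each $a\in V$, an element $e'$ representing $a\alpha$ with $\mathsf{Hold}(u^M,e')$. For $\mathsf{ex}(u)$, rule (7) does so for some $a\in V$.
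- For $\mathsf{if}_R(\vec\imath,u)$, rule (8) gives $\mathsf{Hold}(u^M,e)$ if $R(\alpha_{\vec\imath})\in M$. For $\mathsf{put}_R(\vec\imath,u)$, rule (9) gives both of these facts.
- For $\mathsf{ne}(i,j,u)$ with $\alpha_i\ne\alpha_j$, rules (13) and (12) give $\mathsf{Neq}(\alpha_i,\alpha_j)$, and (14) gives $\mathsf{Hold}(u^M,e)$.
- The cases $\mathsf{eq}$ and $\mathsf{or}$ follow from (10) and (11).

The induction hypothesis completes each case. By (5) and the claim, every $t_\sigma$ with $\sigma\in\Gamma_n$ is true at the empty sequence. Hence $Sem(\Gamma_n)\subseteq Sem(\Sigma)$.

For the reverse inclusion, let $(D,q)$ be admissible, and let $I\supseteq D$ be a model of $\Gamma_n$ over $\mathcal R$ with $I\not\models q$. Passing to an isomorphic copy over $adom(D)$, we may assume that $I$ omits infinitely many constants. Put $V=adom(I)$. Identify the ground $F$-terms and the finite sequences over $V$ with distinct new constants, and take two more, $c$ and $d$. Extend $I$ as follows:

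- $\mathsf{Code}$ holds of the ground terms, $\mathsf{Fun}_f$ is the graph of $f$, and the symbols of $\Pi$ are interpreted by its least Herbrand model.
- $\mathsf{Dom}$ is $V$, and $\mathsf{Cons}$ and $\mathsf{At}$ have their intended meanings.
- $\mathsf{Hold}(t,\alpha)$ holds iff $t$ is a script that fits $\alpha$ and is true at $\alpha$.
- $\mathsf{Test}$ is $V^2\cup\{(c,c),(c,d)\}$, and $\mathsf{Neq}$ consists of those of its pairs that have distinct components.
- $\mathsf{Pick}$ is defined on the triples $(t,u,\alpha)$ with $\mathsf{Hold}(\mathsf{or}(t,u),\alpha)$. It contains $(t,u,\alpha,c,c)$ if $t$ is true at $\alpha$, and $(t,u,\alpha,c,d)$ otherwise.

The clauses of $\Pi$ and rules (1)–(4), (12) and (13) hold by construction. Rule (5) holds because $I\models\Gamma_n$. Rules (6)–(11) and (14) are instances of the truth definition, and (15)–(17) hold by the choice of $\mathsf{Pick}$. No fact over $\mathcal R$ was added, so this model of $\Sigma$ still refutes $q$. □

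### 5.4 Reducing to one auxiliary symbol

The last step replaces auxiliary facts by small graphs, in the style of the usual replacement constructions for graph homomorphisms [Hell and Nešetřil, 2004]. The graphs must create no unintended matches, even if a fact has repeated arguments.

Let $\Sigma$ be a finite set of DEDs with auxiliary symbols $X_1,\dots,X_m$ of arities $k_1,\dots,k_m\le k$. Choose distinct primes $\ell_1,\dots,\ell_m>2^{2k+1}$ and a fresh binary symbol $\mathsf E$. Define
$$\gamma_i(\vec x,\vec z)=\bigwedge_{0\le u<\ell_i}\mathsf E(z_u,z_{(u+1)\bmod\ell_i})\ \wedge\bigwedge_{1\le j\le k_i}\big(\mathsf E(z_{2^{2j-1}},x_j)\wedge\mathsf E(z_{2^{2j}},x_j)\big).$$
Let $\Sigma^*$ result from replacing each atom $X_i(\vec x)$ by $\gamma_i(\vec x,\vec z)$. The variables $\vec z$ are new for every occurrence. They are universal in a body and existential in a head.

**Proposition 12.** *$Sem(\Sigma^*)=Sem(\Sigma)$.*

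*Proof.* A model of $\Sigma^*$ becomes a model of $\Sigma$ with the same $\mathcal R$-facts if we interpret each $X_i$ by $\exists\vec z.\gamma_i$.

Conversely, let $M\models\Sigma$. As before, we may assume that infinitely many constants are unused. Obtain $M^*$ by replacing each fact $X_i(\vec a)$ by a copy of $\gamma_i(\vec a,\vec z)$, with its own new constants for $\vec z$. It suffices to show that $M^*\models\exists\vec z.\gamma_i(\vec a,\vec z)$ only if $X_i(\vec a)\in M$. The converse is clear, and the two together give $M^*\models\Sigma^*$.

Consider a match of $\gamma_i(\vec a,\vec z)$ in $M^*$. Constants of $M$ have no outgoing $\mathsf E$-edges, so the image of $\vec z$ is a closed walk inside one new cycle. The length of that cycle divides $\ell_i$. It was therefore created for a fact $X_i(\vec b)$, and the match rotates it by some number $d$ of steps.

Let $1\le j\le k_i$. The positions $2^{2j-1}+d$ and $2^{2j}+d$ have the common successor $a_j$. Their successors on the cycle differ, so $a_j$ is a constant of $M$. Hence these positions are $2^v$ and $2^w$ modulo $\ell_i$, for some $1\le v,w\le 2k_i$, and
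$$2^w-2^v\equiv2^{2j}-2^{2j-1}\pmod{\ell_i}.$$
Both sides have absolute value below $\ell_i/2$, so they are equal. This forces $v=2j-1$ and $w=2j$, and thus $a_j=b_j$. So $\vec a=\vec b$. □

Now let $O$ be an r.e. ontology closed under cuts. Then $\Gamma_O=\Gamma_n$ for some $n$, and $\Gamma_O$ has no equality in any head. By Propositions 3, 11 and 12, the set $(\Sigma_n\cup\Sigma_{test})^*$ defines $O$. Its only auxiliary symbol is $\mathsf E$, its only member that is not a TGD comes from (12), and its only member that depends on $O$ comes from (5). This proves Theorem 7.

## 6 Related work and discussions

The closest results are those of Zhang *et al.* [2016; 2020a] for DEDs and of Zhang and Jiang [2022] for DTGDs and TGDs. Their characterizations of these three languages are the cases of Theorems 7 and 10 in which the schemas are disjoint. Zhang *et al.* [2020a] note that a given rule set can be moved to disjoint schemas by copying the data symbols. Copying does not settle definability over the original schemas, since it makes the ontology of Example 1 definable.

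For a single goal query, Rudolph and Thomazo [2015] showed that TGDs capture the r.e. queries closed under homomorphisms. Bourgaux *et al.* [2021] captured the decidable ones with a terminating chase. We make no claim about termination.

Several of our tools have classical sources. Finite axiomatization with additional predicates goes back to Kleene [1952] and Craig and Vaught [1958]; see Pakhomov and Visser [2019] for a first-order version with one additional binary symbol. Those results produce general first-order sentences, whereas we need dependencies of a prescribed form. Lemma 2 is a completeness argument of the kind known for the disjunctive chase [Deutsch *et al.*, 2008] and for dynamical proofs [Coste *et al.*, 2001]. The use of products to remove disjunctions goes back to McKinsey [1943].

Another line of work characterizes the classes of models of finite rule sets [Zhang *et al.*, 2020b; Console *et al.*, 2021; Calautti *et al.*, 2025]. In particular, Zhang *et al.* [2020b] show that a finite set of DEDs is logically equivalent to a finite set of EDs iff its models are closed under direct products. Theorem 10 instead concerns query answers and allows auxiliary symbols.

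Two questions remain open. We have not classified all schema pairs for which cuts of bounded depth suffice for CQs. Also, our rule sets rely on infinite models, so entailment over finite models would need a different construction.

# A Appendix: Detailed Proofs

## A.1 Proof of Proposition 5

In this proof we allow the trivially true query $\top$ and treat $(D,\top)$ as a member of $O$. Then $I\vdash_1p$ iff there is a query $r$ with $(I|_{\mathcal D},r)\in O$ and $I\wedge r\models p$.

In all four cases $O$ is closed under 1-cuts. In Case 1 this is because, for disjoint schemas, $D\wedge r\models p$ implies $r\models p$. It thus suffices to show that $I\vdash_2p$ implies $I\vdash_1p$. By induction, $\vdash_k$ then coincides with $\vdash_1$ for all $k\ge1$.

*Case 2.* Here $I$ is a database. So $I\vdash_2p$ gives $(I,p)\in O$, and hence $I\vdash_1p$.

For the other cases, put $D=I|_{\mathcal D}$. Suppose $(D,q)\in O$ and $I\cup J\vdash_1p$ for all realizations $J$ of $q$. A realization is given by a disjunct of $q$ and a map, defined on its variables and on $adom(D)$, that fixes $adom(D)$. The *kernel* of the map is the relation of having the same image.

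For every disjunct and every possible kernel, choose one such map $g_i$ whose values outside $adom(D)$ do not occur in $I$. Call these values *new*, and let $J_i$ be the resulting realization. There are finitely many $J_i$, and every realization is obtained from one of them by a renaming fixing $adom(D)$.

Let $D_i=D\cup J_i|_{\mathcal D}$. Choose $r_i$ with $(D_i,r_i)\in O$ and $I\wedge J_i\wedge r_i\models p$. Let $s_i$ be the query obtained from $J_i\wedge r_i$ by existentially quantifying the new constants. Then $(D,s_i)$ is admissible and $D\cup J_i\vdash_1s_i$. As the new constants occur in neither $I$ nor $p$, and $p$ is preserved by homomorphisms fixing its constants, we also have $I\wedge s_i\models p$. It is therefore enough to find a query $s$ with $(D,s)\in O$ and $s\models\bigvee_is_i$.

*Case 1.* Every $D_i$ equals $D$. Take $s=q\wedge\bigwedge_ir_i$.

*Case 3.* Take $s=\bigvee_is_i$. Then $q$ witnesses $D\vdash_2s$, so $(D,s)\in O$.

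*Case 4.* By Case 3 we may assume $\mathcal L=\mathrm{CQ}$, so $q$ has a single disjunct. Call $i$ *live* if $D_i$ is not absurd. If no index is live, choose any index and name it $0$. Otherwise, intersect the kernels of all $g_i$ with $i$ live. This intersection identifies no two distinct constants of $D$, so it is the kernel of one of the chosen maps, which we name $g_0$. We show that $D\cup J_i\vdash_1s_0$ for all $i$.

If $i$ is not live, then $(D_i,s_0)\in O$, which suffices. For each live $i$, there is a map $f_i$ with $g_i=f_i\circ g_0$. It fixes $adom(D)$ and maps $J_0$ onto $J_i$, so it maps $D_0$ onto $D_i$. By the choice of $g_0$, these maps together separate the constants of $D_0$. Lemma 4 gives $(D_i,f_i(r_0))\in O$ for each live $i$, and $J_i\wedge f_i(r_0)\models s_0$, as required.

Thus $D\vdash_2s_0$, and we take $s=s_0$. □

## A.2 Proof of Proposition 6

**The ontology.** Let $n=k+1$, and take distinct constants $a_0,\dots,a_n,b_1,\dots,b_n$. For $1\le j\le n$, put
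$$W_j=\{\mathsf B(a_0)\}\cup\{\mathsf T(a_{i-1},a_i,b_i):1\le i\le j\}.$$
Let $F_j$ result from $W_j$ by replacing $b_j$ with $a_j$ and adding $\mathsf C(a_0)$. Let $F_{n+1}=W_n\cup\{\mathsf C(a_1)\}$. For any of these instances $X$, write $X^+=X\cup\{\mathsf P(a_0),\mathsf P(a_1)\}$.

Each $F_i$ has one $\mathsf B$-fact, and each of its constants is the first argument of at most one $\mathsf T$-fact. This gives the following.

(∗) There is at most one homomorphism from $W_j$ to $F_i$. There is none if $i<j$. It identifies $b_j$ with $a_j$ if $i=j$, and it is the inclusion if $i>j$.

Let $U$ be a disjoint union of infinitely many copies of each of $F_1,\dots,F_{n+1}$, on constants other than the $a_i$ and $b_i$. Note that $U\cup F_i$ is isomorphic to $U$. Put $N=U\cup W_1^+$. Let $O$ consist of the admissible pairs $(D,q)$ such that $N\models e(q)$ for every injective homomorphism $e:D\to U$.

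The conditions of Definition 1 are immediate. Up to permuting copies, $e$ and a match of $e(q)$ use a number of copies bounded by the size of $(D,q)$. So $O$ is decidable.

**No theory defines $O$.** Let $p_0=\exists x.\mathsf P(x)\wedge\mathsf C(x)$. As $N\not\models p_0$, we have $(\emptyset,p_0)\notin O$. We show that every model $M$ of $O$ satisfies $p_0$.

The empty database, paired with the constant-free CQ describing $W_1^+$, is in $O$. So there is a largest $j$ with $1\le j\le n$ for which a homomorphism $g:W_j^+\to M$ exists. Put $D=g(W_j)$, and apply (∗) to $e\circ g$ for each injective homomorphism $e:D\to U$.

- If $g$ is not injective, every $e\circ g$ maps into a copy of $F_j$. Hence $(D,\mathsf C(g(a_0)))\in O$, and $M\models p_0$.
- If $g$ is injective and $j=n$, every $e\circ g$ maps into a copy of $F_{n+1}$. Hence $(D,\mathsf C(g(a_1)))\in O$, and $M\models p_0$.
- If $g$ is injective and $j<n$, every $e\circ g$ maps into a copy of some $F_i$ with $i>j$. Hence $(D,\exists x\,y.\mathsf T(g(a_j),x,y))\in O$. Then $g$ extends to $W_{j+1}^+$, contrary to the choice of $j$.

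**Two claims.** Call a CQ *connected* if its atoms are linked through shared terms.

*Claim 1. $U\cup F_1^+$ is a model of $O$.*

Let $(D,q)\in O$ with $D\subseteq U\cup F_1$, and let $e:U\cup F_1\to U$ be an isomorphism. Then $N\models e(q)$. The map $e^{-1}$ and the homomorphism $W_1^+\to F_1^+$ together map $N$ to $U\cup F_1^+$. So the latter satisfies $q$.

*Claim 2. If $1\le j<n$, $D\subseteq U\cup W_j$ and $(D,q)\in O$, then $U\cup W_{j+1}^+\models q$.*

We may assume that $q$ is connected. For $i\in\{j+1,n+1\}$ we have $D\subseteq U\cup F_i$, so $N\models e_i(q)$ for an isomorphism $e_i:U\cup F_i\to U$. If $q$ has no constants, we are done, as $N\subseteq U\cup W_{j+1}^+$. Otherwise, connectedness puts both matches inside $U$, and so $U\cup F_i\models q$ for both $i$. If a constant of $q$ lies in $U$, then $U\models q$.

In the remaining case, $q$ has a match $f$ in $F_{j+1}$ and a match $f'$ in $F_{n+1}$. Give $a_l$ and $b_l$ the *level* $l$. In every $\mathsf T$-fact, the last two arguments are one level above the first. As $q$ is connected and contains a constant, $f$ and $f'$ give each term the same level, and this level is at most $j+1$. The $\mathsf C$-fact has level 0 in $F_{j+1}$ and level 1 in $F_{n+1}$, so $q$ has no $\mathsf C$-atom. Hence $f'$ is a match in $W_{j+1}$.

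**$O$ is closed under $k$-cuts.** Let $(D,p)\notin O$ be admissible. After a renaming, $D\subseteq U$ and $N\not\models p$. We must show $D\nvdash_kp$. It suffices to do so for a connected component of $p$ that fails in $N$, so assume $p$ is connected. If $U\cup F_1^+\not\models p$, we are done by Claim 1 and Lemma 2. Otherwise, since $U\not\models p$, the query $p$ has a match in $F_1^+$ and has no constants.

Suppose $p$ also has a match in $W_n^+$. Call a variable *second* or *third* if it occurs in that position of a $\mathsf T$-atom. By the match in $F_1^+$, no second or third variable occurs in a $\mathsf B$-atom or in the first position of a $\mathsf T$-atom. By the match in $W_n^+$, there is no $\mathsf C$-atom, and no third variable is second or occurs in a $\mathsf P$-atom. Map the second variables to $a_1$, the third ones to $b_1$, and all others to $a_0$. This is a match in $W_1^+$, contradicting $N\not\models p$.

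Hence $U\cup W_n^+\not\models p$. We now show by induction on $m$ that $I\nvdash_mp$ whenever $I$ is a finite subset of $U\cup W_j^+$ with $j\ge1$ and $j+m\le n$. The case $m=0$ has just been proved.

Let $j+m+1\le n$. The induction hypothesis gives $I\nvdash_mp$. If $(I|_{\mathcal D},q)\in O$, then Claim 2 gives a realization $J\subseteq U\cup W_{j+1}^+$ of $q$, and the induction hypothesis gives $I\cup J\nvdash_mp$. So $I\nvdash_{m+1}p$.

Taking $I=D$, $j=1$ and $m=k$ completes the proof. □

## A.3 Proof of Proposition 9

Let $\mathcal D=\{\mathsf S\}$ and $\mathcal Q=\{\mathsf G\}$, with $\mathsf S$ binary and $\mathsf G$ nullary. All queries are equivalent to $\mathsf G$. Call a database *good* if it has an injective homomorphism into a disjoint union of directed cycles whose lengths are powers of two. The pairs $(D,q)$ with $D$ not good form a decidable ontology $O$.

Suppose a finite set $\Sigma$ of DEDs defines $O$ using auxiliary symbols of arity at most one. Let $r$ bound the quantifier ranks in $\Sigma$, and let $D$ be a directed cycle of length $2^m$. There is a model $M\supseteq D$ of $\Sigma$ with $\mathsf G\notin M$. Every finite set of $\mathsf S$-facts of $M$ is good, so every constant has at most one $\mathsf S$-successor and one $\mathsf S$-predecessor. Thus $D$ is a connected component of the $\mathsf S$-graph of $M$. The unary facts along it form a word $w$ over an alphabet independent of $m$.

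Call two words *equivalent* if, as labelled linear orders, they satisfy the same first-order sentences of quantifier rank at most $r+1$. We use two standard facts about Ehrenfeucht–Fraïssé games [Libkin, 2004]. This equivalence is a congruence of finite index for concatenation, and agreement up to a given quantifier rank is preserved by disjoint unions.

For large $m$, two distinct prefixes of $w$ are equivalent. So $w=xyz$ with $y$ nonempty and $x$ equivalent to $xy$, and both $xy^2z$ and $xy^3z$ are equivalent to $w$. The cyclic successor relation is definable from the order with quantifier rank one. Hence replacing the labelled cycle in $M$ by the cycle of either word gives a model of $\Sigma$ without $\mathsf G$.

Both new cycles must be good, so $2^m+|y|$ and $2^m+2|y|$ are powers of two. Since $1\le|y|\le2^m$, the first forces $|y|=2^m$. The second is then $3\cdot2^m$, a contradiction. □

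## A.4 Proof of Theorem 10

**The direction "only-if".** Let $O=Sem(\Sigma)$. By Theorem 7, $O$ is an r.e. ontology closed under cuts.

Suppose $\Sigma$ consists of EDs. The product of two models of $\Sigma$ is a model, since witnesses can be chosen in each coordinate. If admissible pairs $(D_1,\pi_1(q))$ and $(D_2,p)$ are not in $O$, take countermodels $M_1$ and $M_2$. Then $M_1\times M_2$ contains $D_1\times D_2$. It refutes $q$, because a match would project to a match of $\pi_1(q)$ in $M_1$. This gives the projection property.

Similarly, suppose each disjunct of a query $q$ has a countermodel containing $D$. Their product refutes $q$ on the diagonal copy of $D$, so $(D,q)\notin O$. Thus $O$ is constructive.

Suppose $\Sigma$ consists of DTGDs. Let $h:D\to D'$ be a homomorphism, and let $M\supseteq D'$ be a model refuting $h(q)$. Extend $h$ to a surjection $\hat h:\Delta\to\Delta$. The instance $\{R(\vec a):R(\hat h(\vec a))\in M\}$ contains $D$ and refutes $q$. It is a model of $\Sigma$, since witnesses can be lifted along $\hat h$. So $O$ is closed under homomorphisms. For TGDs, all these arguments apply.

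**The direction "if" for DTGDs and TGDs.** By Proposition 5, $O$ is closed under cuts. Let $\Gamma=\{\langle D\Rightarrow q\rangle:(D,q)\in O\}$. By closure under homomorphisms, the models of $\Gamma$ are exactly the models of $O$. If $O$ is constructive, this remains true when only the pairs with $q$ a CQ are kept.

By Proposition 3, the r.e. set $\Gamma$ defines $O$. Write $\Gamma=\Gamma_n$. Propositions 11 and 12 show that $O$ is defined by $(\Sigma_n\cup\Sigma_{or})^*$, and in the constructive case by $\Sigma_n^*$.

**The direction "if" for EDs.** Again $O$ is closed under cuts by Proposition 5. Say that $D$ *merges* two of its constants $a\neq b$ if every homomorphism $h:D\to D'$ with $h(a)\ne h(b)$ has an absurd target $D'$. Let
$$\Gamma=\{\langle D\Rightarrow q\rangle:(D,q)\text{ is robust and }q\text{ is a CQ}\}\ \cup\ \{\langle D\Rightarrow a=b\rangle:D\text{ merges }a\text{ and }b\}.$$

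We first show that $\Gamma$ is r.e. Let $w$ be the largest arity in $\mathcal Q$, and let $\omega$ be the existential closure of $\bigwedge_{R\in\mathcal Q}R(z,\dots,z)$. If $(D',p)$ is admissible, then $p$ follows from $\omega$ and the set of all $\mathcal Q$-facts over $adom(D')$. The constants of each such fact are covered by at most $w$ facts of $D'$. By Definition 1, $D$ is therefore absurd iff

- $(D,\omega)\in O$, and
- $(D\cup D'',\beta)\in O$ for every database $D''$ with at most $w$ facts and every $\mathcal Q$-fact $\beta$ over $adom(D\cup D'')$.

Up to renamings, these are finitely many membership tests, so absurdity is r.e. In the definitions of robustness and merging, it suffices to consider the targets $D'=h(D)$. There are finitely many of these up to renamings. Hence both notions are r.e., and so is $\Gamma$.

Next, let $(D,q)\in O$, and let $M\supseteq D$ be a model of $\Gamma$. Choose a disjunct $q'$ of $q$ with $(D,q')\in O$. Since $M$ satisfies the equality rules of $\Gamma$, the database $D$ merges no two constants. By Lemma 4, $(D,q')$ is robust, so $M\models q'$. This proves $O\subseteq Sem(\Gamma)$.

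Conversely, let $(D_0,p)\notin O$ be admissible. By Proposition 3, some model $M\supseteq D_0$ of $O$ refutes $p$. We check that $M\models\Gamma$. Let $h:D\to M$ be a homomorphism. If $(D,q)$ is robust, then $(h(D),h(q))\in O$, and so $M\models h(q)$. If $D$ merges $a$ and $b$ but $h(a)\ne h(b)$, then $h(D)$ is absurd. This gives $(D_0\cup h(D),p)\in O$ and $M\models p$, a contradiction. Thus $(D_0,p)\notin Sem(\Gamma)$.

So $\Gamma$ defines $O$. Writing $\Gamma=\Gamma_n$, Propositions 11 and 12 show that $O$ is defined by $(\Sigma_n\cup\Sigma_{eq})^*$. This is a finite set of EDs with one auxiliary binary symbol, and all but one of its members are TGDs. □
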